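# Cluster Sizes in Stratified P2P Networks: a Factorial Plateau and a Second Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stable $b$-matching of globally ranked peers on a complete acceptance graph. Quotas are independent rounded normal variables with parameters $b$ and $\sigma$. We determine the logarithm of the mean cluster size to first order as $b\to\infty$, for $\sigma_0\le\sigma\le b^{1-\eta}$ and any fixed $\sigma_0,\eta>0$. The mean size is $(b!)^{1+o(1)}$ as long as $\sigma\le\sqrt b$. Beyond this value it is $(b/\sigma)^{(2+o(1))b}$, so more heterogeneity gives smaller clusters. For geometric quotas we obtain an exact product formula. As an application, we find to first order how many slots a giant cluster requires in the normal model.

**Keywords:** P2P, stable $b$-matching, stratification, cluster size, Young's lattice, large deviations.

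## 1 Introduction

**Motivation.** Suppose that all peers agree on a ranking, accept one another, and have exactly $b$ slots. The stable configuration then splits into cliques of size $b+1$, between which no content can flow. Gai, Mathieu, Reynier and de Montgolfier [1] simulated quotas drawn from a rounded law $\mathcal N(b,\sigma^2)$. They saw the mean cluster size jump at a small value of $\sigma$ and then level off, at a height that appeared to be factorial in $b$.

A little heterogeneity therefore reconnects the network. We ask whether there can be too much of it: *does the plateau end, and if so, where?*

To our knowledge, neither the height nor the extent of the plateau has been established. Mathieu, Postelnicu and Reynier [2] obtained fluid limits for the ranks of mates on random acceptance graphs. Angel, Holroyd, Hutchcroft and Levy [3] studied cuts of globally ranked bipartite $1$-matchings with random compatibilities, where the cut probability is Euler's product. Deijfen, Holroyd and Peres [4] studied components under random quotas when preferences are given by distance. These results do not cover the present model.

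**Contribution.** First, we describe the stable configuration as a random perturbation of a cyclic symmetry of Young's lattice discovered by Suter [5].

Second, we prove the factorial growth suggested in [1], on the logarithmic scale, for every fixed $\sigma>0$. Within the range $\sigma_0\le\sigma\le b^{1-\eta}$, we show that the plateau ends at $\sigma=b^{1/2+o(1)}$, and we give the rate of decline beyond it.

Third, we solve the model exactly for geometric quotas. Their dispersion is of order $b$, and the growth is only exponential.

Lastly, for fixed $\sigma>0$, we show that the threshold for a giant cluster among $N$ peers is $b\sim\log N/\log\log N$.

**Roadmap.** Section 2 gives the model and Section 3 its elementary properties. Section 4 states the main results, which are proved in Sections 5 to 7. Section 8 applies them to finite networks, and Section 9 concludes.

## 2 Model

Peers are labeled $1,2,\dots$, best first. Their quotas $b_t=b+\xi_t\ge1$ are i.i.d. In the stable configuration, $s$ and $t$ are linked iff $s$ has fewer than $b_s$ mates better than $t$ and $t$ has fewer than $b_t$ mates better than $s$ [1, Algorithm 1].

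This recursion can be solved by letting the peers arrive in rank order. A peer that has arrived is *open* if it has a free slot, and *closed* otherwise. Peer $t$ finds $k_t$ open peers and links to the best $\min(b_t,k_t)$ of them. We put $f_t=b_t-k_t$, so that $t$ keeps $f_t^+$ free slots.

The *state* at time $t$ is the vector of free slots, indexed by peers, just after $t$ has arrived. Its *profile* is the partition $\lambda$ in which $\lambda_j$ counts the peers with at least $j$ free slots. We write $B_t$ for the largest quota of a peer open at time $t$, with $B_t=0$ if there is none.

A time at which no peer is open is a *cut*. Each newcomer links to an open peer if there is one, so the clusters (connected components) are the intervals between cuts. Cuts form a renewal process. The mean cluster size $M$ therefore satisfies

$$\frac1M=\lim_{t\to\infty}\frac1t\sum_{T\le t}\mathbb P(T\text{ is a cut}).\tag{1}$$

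## 3 Properties of the arrival process

Except for geometric quotas, $b$ is an integer, and we put $n=b+1$. When $f_t\ge0$, peer $t$ links to all open peers, and the profile evolves by

$$\lambda_j\longleftarrow\lambda_{j+1}+\mathbf 1\{j\le f_t\}.\tag{2}$$

Start from a profile $\lambda$ and number the newcomers $a=1,2,\dots$. If all earlier newcomers are still open when $a$ arrives, then

$$k_a=a-1+\lambda_a,\qquad a+f_a=n+\xi_a-\lambda_a.\tag{3}$$

If $f_a\ge0$, peer $a$ closes at time $a+f_a$, provided that each arrival until then links to all open peers.

**Lemma 1.** *Any two open peers are linked. If all open peers have quota at most $B$, then their number plus the largest number of free slots is at most $B+1$. They are all closed after $B^2$ more arrivals.*

**Proof.** A peer that stays open after arriving has linked to every peer then open. So each of $k$ open peers has used at least $k-1$ slots. Together they hold at most $B^2$ free slots, and each newcomer takes at least one of these while any remains. $\square$

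**Lemma 2.** *If two systems receive a newcomer with quotas $b_t$ and $b'_t$, the $\ell^1$ distance between their states grows by at most $|b_t-b'_t|$.*

**Proof.** Regard the quota as coordinate $t$ of the state. It suffices to add one slot to a single peer $s\le t$.

If no link changes, the distance stays $1$. Otherwise there are two cases. If $s=t$, one more old peer loses a slot. If $s<t$, the new slot is used for a link to $t$, which either displaces the worst mate of $t$ or uses a free slot of $t$. The final distance is $1$ in each case. $\square$

**Lemma 3.** *For every $t$ and every integer $y\ge1$,*
$$\mathbb P(B_t>y)\le\sum_{j\ge0}8\cdot4^jy^2\,\mathbb P(b_1>2^jy).$$

**Proof.** Put $L_j=8\cdot4^jy^2$ for $j\ge0$, and $L_{-1}=0$. Suppose that, for each $j\ge0$, the peers in $(t-L_j,t]$ have quota at most $2^jy$. The bound $B_{t-L_j}\le2^{j+1}y$ is trivial for large $j$, since no peer has yet arrived. By Lemma 1 it passes from $j$ to $j-1$, because $L_j-L_{j-1}\ge4^{j+1}y^2$. Hence $B_t\le y$. $\square$

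Let $\mathcal Y$ be the set of states in which the number of open peers plus the largest number of free slots is at most $n$. Their profiles are the partitions whose hook lengths are all less than $n$.

Suter [5] proved that the map $\lambda\mapsto(\lambda_2+1,\dots,\lambda_{n-\lambda_1}+1)$ permutes these partitions, and that its $n$-th power is the identity. This map is (2) with $b_t=b$. Thus *with constant quota $b$, the profile of a system started in $\mathcal Y$ is $n$-periodic.*

## 4 Main results on the cluster size

**Notation, hypotheses.** In Theorems 1 to 3, $b_t$ is a sample of $\mathcal N(b,\sigma^2)$ rounded to the nearest positive integer, as in [1]. We fix $\sigma_0,\eta\in(0,1)$ and let $b\to\infty$. All estimates are uniform over
$$\sigma_0\le\sigma\le b^{1-\eta}.$$
We put $Q=\max(1,\sigma^2/b)$ and $L=\lceil5\sigma\sqrt{\log b}\,\rceil$.

**Theorem 1 (Plateau and second transition).**
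$$\log M=b\,\min\{\log b,\ 2\log(b/\sigma)\}+o(b\log b).$$

**Theorem 2 (Cuts are rare).** *Uniformly in $T\ge b^5$,*
$$\mathbb P(T\text{ is a cut})\le(Q/b)^b\,e^{o(b\log b)}.$$

**Theorem 3 (Cuts occur).** *From any state whose open peers have quota at most $b+L$, a cut occurs within $b^4$ arrivals with probability at least $(Q/b)^b\,e^{-O(b\sqrt{\log b})}$.*

**Theorem 4 (Geometric quotas).** *Suppose instead that $\mathbb P(b_t=j)=(1-q)q^{j-1}$ for $j\ge1$, where $0<q<1$. Then*
$$M=\prod_{i\ge0}\frac{1+q^{2i}}{1-q^{2i+1}}.$$
*As the mean quota $b=1/(1-q)$ tends to infinity, $\log M\sim\pi^2b/8$.*

### Proof of Theorem 1

Lemma 3 gives $\mathbb P(B_t>b+L)=o(1)$, uniformly in $t$. Inserting Theorems 2 and 3 in (1) gives $\log M=b\log(b/Q)+o(b\log b)$. $\square$

### Observations

The plateau comes from a cancellation that appears in both proofs. For a cluster to end, its last $b$ or so peers must first have closing times within about $\sigma$ of each other. This costs $(\sigma/b)^b$. Their closing times must then agree to within $Q$, which costs $(Q/\sigma)^b$. For $\sigma\le\sqrt b$ the product does not depend on $\sigma$. For larger $\sigma$, a run of $Q$ peers with abnormally small quotas becomes likely enough to absorb the disagreement.

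Below, $c$ and $C$ are positive constants that may depend on fixed parameters, but not on $b$ or $\sigma$. We use the following elementary facts about $\xi=\xi_t$:

$$v:=\mathbb E\xi^2\asymp\sigma^2,\qquad\mathbb Ee^{|\xi|/\sigma}\le C,\qquad|\mathbb E\xi|\le e^{-b^\eta},$$
$$\frac c\sigma e^{-Cj^2/\sigma^2}\le\mathbb P(\xi=j)\le\frac C\sigma\qquad(j>-b).\tag{4}$$

## 5 Rarity of cuts

Fix $0<\varepsilon<\eta/100$ and put
$$D=b\sigma\log^2b,\qquad w_-=\sigma b^{\varepsilon},\qquad w_+=b^{1-\varepsilon}.$$
Note that $D=o(bw_-)$. We construct an energy that vanishes at cuts. We then show that it is repelled from zero like a Bessel process of dimension almost $b$.

### 5.1 Energy

Let $I$ be the Gaussian isoperimetric function, that is, the normal density composed with the normal quantile function. It satisfies $II''=-1$ and $\int_0^1I'^2=1$. Put
$$g(y)=I\big(y_0+(1-2y_0)y\big)-I(y_0)\qquad(0\le y\le1).$$
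For small enough $y_0>0$,
$$\int_0^1g'^2\le1,\qquad\int_0^1\sqrt{g|g''|}\ge1-\varepsilon.\tag{5}$$
Extend $g$ to $\mathbb R$ by its tangents at $0$ and $1$. Then $g$ is concave, $g(0)=0$, $g(y)=g(1-y)$, and $g'$ is bounded and Lipschitz.

Let $A(x)=b\,g(x/b)$ and $\nabla(j)=A(j)-A(j-1)$. A state with profile $\lambda$ and sorted free slots $r_1\ge r_2\ge\cdots$ has *energy*
$$U=\sum_j\big[A(j-1+\lambda_j)-A(j-1)\big]=\sum_i\big[A(i-1+r_i)-A(i-1)\big].$$
Both expressions sum $\nabla(i+j-1)$ over the cells of the same Young diagram. Adding one slot changes $U$ by at most $g'(0)$.

Write
$$U_t-U_{t-1}=Z_t+\Gamma_t,\qquad Z_t=A(f_t)-A(k_t)=A(k_t-\xi_t)-A(k_t).$$
If $f_t\ge0$, substituting (2) gives
$$\Gamma_t=\sum_{j>f_t}\big[\nabla(j)-\nabla(j+\lambda_j)\big]\ge0,\tag{6}$$
where $\lambda$ is the profile at time $t$. If $f_t<0$, compare with the quota $k_t$ by Lemma 2 and use $A(f_t)=-g'(0)|f_t|$. This shows that $\Gamma_t\ge0$ in all cases.

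We have $|Z_t|\le C|\xi_t|$ and $Z_t=-g'(k_t/b)\xi_t+O(\xi_t^2/b)$. For $1/b\ll\theta\ll1/\sigma$, a second-order expansion therefore gives
$$\mathbb E\big[e^{-\theta Z_t}\mid\text{past}\big]\le\exp\Big(\tfrac12\theta^2v\,\big(g'(k_t/b)^2+o(1)\big)\Big).\tag{7}$$

**Lemma 4.** *Consider a periodic system in $\mathcal Y$ with constant quota $b$, in which peer $t$ finds $k_t^*$ open peers. Its energy $U^*$ is constant. Let $\kappa=\min_tk^*_t=k^*_{t_0+1}$, and let $\lambda$ and $r$ describe the state at time $t_0$. Then*
$$k^*_{t_0+j}=j-1+\lambda_j\qquad(1\le j\le n-\kappa),\tag{8}$$
$$U^*\ge c\kappa^2+\sum_{i\le\kappa}\big[A(i-1+r_i)-A(\kappa)\big],\tag{9}$$
*and every bracket in (9) is nonnegative.*

**Proof.** The energy is nondecreasing and periodic, hence constant. Formula (8) follows from (3), because $n-\lambda_a\ge n-\kappa$.

Suppose $k_t^*=b-z$. The peers open when $t$ arrives have at most $z+1$ free slots each, and $t$ keeps $z$. So at most $z$ peers are open at time $t+z$. It follows that $\kappa\le k_t^*\le b-\kappa$ for all $t$. By (8), $\lambda_{n-\kappa}=0$.

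For $i\le\kappa$ and $j=r_i$ we have $\lambda_{j+1}<i\le\lambda_j$. Hence
$$k^*_{t_0+j+1}\le i-1+r_i\le k^*_{t_0+j}.$$
Thus $i-1+r_i\in[\kappa,b-\kappa]$, and the bracket is nonnegative. Finally, $\sum_{i\le\kappa}[A(\kappa)-A(i-1)]\ge c\kappa^2$, since $\kappa\le b/2$. $\square$

### 5.2 Energy gained in one round

A *round* consists of $n$ consecutive arrivals.

**Lemma 5.** *Fix $K$ and let $w_-/2\le w\le w_+$. Suppose that the state at time $0$ is within distance $KD$ of $\mathcal Y$ and has energy at most $bw$. There is an event $G$, with $\mathbb P(G^c)\le e^{-c\sigma b/w}$, such that on $G\cap\{\sum_{t=1}^n|\xi_t|\le D\}$,*
$$\sum_{t=1}^ng'(k_t/b)^2\le(1+\varepsilon)b,\qquad\sum_{t=1}^n\Gamma_t\ge(1-10\varepsilon)\frac{vb}{2w}.$$

**Proof.** For independent copies $\xi,\xi'$ and $u\ge0$, put
$$\varphi_u(x,y)=(x-y-u)^+\,\mathbf 1\{|x|,|y|\le\Lambda\sigma\},\qquad\psi(u)=\mathbb E\varphi_u(\xi,\xi').$$
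The function $\psi$ is convex and nonincreasing, and it vanishes beyond $2\Lambda\sigma$. Without the truncation its integral would be $\frac12\operatorname{Var}\xi$. Fix $\Lambda$ so that $\int_0^\infty\psi\ge(1-\varepsilon)v/2$. The constants $\delta,\rho,R,\zeta$ below are chosen in this order, with $R$ large and the others small.

*Blocks.* Run the constant-quota system from a state of $\mathcal Y$ within distance $KD$. Its energy is at most $(1+o(1))bw$, so $\kappa=o(b)$ in Lemma 4.

Take $1/\delta$ to be an integer. For $1\le i\le1/\delta-2$, let $g_i$ and $\gamma_i$ be the minima of $g$ and $|g''|$ on $[i\delta,(i+1)\delta]$. With $r$ as in Lemma 4, put
$$\ell_i=\delta^2w+\#\{p:\ i\delta b<r_p\le(i+1)\delta b\}.$$
By (9),
$$\sum_ig_i\ell_i\le(1+\varepsilon)w.\tag{10}$$
In particular $\delta^2w\le\ell_i\le C(\delta)w$.

Block $i$ is the set of times $t_0+j$ with $i\delta b<j\le(i+1)\delta b$, translated into $[1,n]$ by a multiple of $n$. At most one block does not fit, and we discard it. By (8), on block $i$ the sequence $x_t^*=t-k_t^*$ is nondecreasing and varies by at most $\ell_i-\delta^2w$.

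*Transfer to the random system.* Put $x_t=t-\min(k_t,b)$. This sequence is nondecreasing, since $k_{t+1}\le k_t+1$.

At time $t$ the total number of free slots changes by $b_t-2\min(k_t,b_t)$. By Lemma 2, the totals of the two systems differ by $O(D)$ throughout the round. Hence $\sum(x_t-x_t^*)=O(D)$ over every subinterval of the round. Averaging over $h=\lfloor b/\log b\rfloor$ consecutive times gives
$$x^*_{t-h}-O(D/h)\le x_t\le x^*_{t+h}+O(D/h),\qquad D/h=o(w).$$

Remove $h$ times from each end of each block. On what remains of block $i$, the sequence $x_t$ varies by at most $\ell_i$. Moreover $k_t/b$ is within $o(1)$ of $[i\delta,(i+1)\delta]$, so $x_t=t-k_t$ there. The blocks cover all but $O(\delta b)$ times. With (5), this proves the first assertion.

*The event $G$.* Let $H=\lfloor\rho\sigma b/w\rfloor$, so that $cb^\varepsilon\le H=o(b)$. Let $G$ be the event that, in every run of $H$ consecutive peers of the round, the empirical distribution function of the $\xi_t$ is uniformly within $\zeta$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality [6] bounds the failure probability for one run by $2e^{-2H\zeta^2}$. This gives the bound on $\mathbb P(G^c)$.

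The total variation of $\varphi_u$ in each variable is at most $4\Lambda\sigma$. So on $G$, for any two runs $S,S'$ and all $u\ge0$ simultaneously,
$$\sum_{s\in S,\,t\in S'}\varphi_u(\xi_s,\xi_t)\ge H^2\big(\psi(u)-8\Lambda\sigma\zeta\big).\tag{11}$$

*Gain in a block.* Cut block $i$ into runs $S_1,\dots,S_m$, ignoring a remainder. Here $m\sim\delta b/H\to\infty$.

Let $t$ belong to one run and $s$ to one of the $R$ preceding runs, with $|\xi_s|,|\xi_t|\le\Lambda\sigma$. Then $f_t>0$. At time $t$, the number of free slots of $s$ is at least
$$f_s-(t-s)=f_t+\xi_s-\xi_t-(x_t-x_s).$$
The right side of (6) is nondecreasing in each $\lambda_j$, so we may count only these slots. All arguments of $\nabla$ that then matter equal $b-k_t+o(b)$. By the symmetry of $g$,
$$\Gamma_t\ge\frac{\gamma_i-o(1)}b\sum_s\varphi_{x_t-x_s}(\xi_s,\xi_t).\tag{12}$$

For $p\le m-R$ and $1\le z\le R$, let $u_{p,z}$ be the increase of $x$ from the first time of $S_p$ to the last time of $S_{p+z}$. Then $\sum_pu_{p,z}\le(z+1)\ell_i$. Put
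$$\Delta=\frac{\ell_i}{m-R}\sim\frac{\rho\sigma\ell_i}{\delta w}.$$
Jensen's inequality gives
$$\frac1{m-R}\sum_{p,z}\psi(u_{p,z})\ge\sum_{z=1}^R\psi\big((z+1)\Delta\big)\ge\frac1\Delta\int_{2\Delta}^{(R+2)\Delta}\psi\ge(1-2\varepsilon)\frac v{2\Delta}.$$
For the last step, take $\rho$ so small that $2\Delta\psi(0)\le\varepsilon v/2$, and then $R$ so large that $R\Delta\ge2\Lambda\sigma$.

For small $\zeta$, (11) and (12) now show that block $i$ contributes at least $(1-5\varepsilon)\gamma_i\delta^2vb/(2\ell_i)$ to $\sum\Gamma_t$. By Cauchy–Schwarz, (5) and (10),
$$\sum_i\frac{\gamma_i\delta^2}{\ell_i}\ge\frac{\big(\sum_i\delta\sqrt{g_i\gamma_i}\big)^2}{\sum_ig_i\ell_i}\ge\frac{(1-2\varepsilon)^2}{(1+\varepsilon)w}.$$
This proves the second assertion. $\square$

### 5.3 Proof of Theorem 2

**Tame histories.** Put $T_0=T-b^5$ and $J=Q\log^2b$. Call a peer *exceptional* if $|\xi_t|>\varepsilon b$. The history is *tame* up to time $t$ if:

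- $B_{T_0}\le b^2$;
- any $n$ consecutive peers in $(T_0,t]$ have $\sum|\xi_s|\le D$;
- the exceptional peers in $(T_0,t]$ have $\sum|\xi_s|\le\varepsilon bJ$, so that there are at most $J$ of them.

Tameness up to $T$ fails with probability at most $e^{-cb\log^2b}$, which is negligible. For the first condition use Lemma 3, and for the second use $\mathbb Ee^{|\xi|/\sigma}\le C$. For the third use Markov's inequality with
$$\mathbb E\exp\Big(\frac{\varepsilon b}{4\sigma^2}|\xi|\,\mathbf 1\{|\xi|>\varepsilon b\}\Big)\le1+b^{-5}.$$

On a tame history, the state at any time $t\ge T-b^5/2$ is within $O(D)$ of $\mathcal Y$. To see this, replace by $b$ all exceptional quotas after $T_0$, as well as the last $4b$ quotas. By Lemma 2, this moves the state by at most $\varepsilon bJ+4D=O(D)$.

In the modified system, Lemma 1 shows that the peers open at time $t-4b$ have quota at most $2b$ and hold at most $2b^2$ slots. Each later arrival either links to all of them that are still open or takes $b$ of their slots. Each alternative can occur at most $2b$ times before they are all closed. So all peers open at time $t$ have quota $b$, and the modified state is in $\mathcal Y$.

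**Small energy is unlikely.** Consider the $b^3$ rounds that end at time $T-3n$. At their endpoints put
$$w=w_-+U/b,\qquad d=(1-20\varepsilon)b,$$
and let $V=(w_+/w)^d$ if the history is tame so far, and $V=0$ otherwise.

By Lemma 4, the energy is nonnegative on $\mathcal Y$. Hence tameness implies $w\ge w_-/2$. It also implies that $w$ decreases by at most $O(D/b)=o(w_-)$ in a round. If a round starts with $w>w_+$, it therefore ends with $V\le2^d$.

Suppose a round starts tame with $w\le w_+$. Take $G$ from Lemma 5 and put
$$u=\frac1{bw}\Big(\sum_tZ_t+(1-10\varepsilon)\frac{vb}{2w}\mathbf 1_G\Big).$$
If the round ends tame, then $u=o(1)$ and $V$ is multiplied by at most
$$(1+u)^{-d}\le e^{-du+du^2}\le\tfrac12e^{-(1-\varepsilon)du}+\tfrac12e^{-(1+\varepsilon)du}.$$
The last inequality uses $\log\cosh z\ge\frac13\min(z^2,|z|)$.

Each of these two exponentials equals $e^{-\theta bwu}$ for some $\theta$ with $\frac12\le\theta w\le1-19\varepsilon$. Use the exponential supermartingale given by (7), together with Lemma 5. On tame rounds in $G$, the expectation is at most
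$$\exp\Big(\tfrac12\theta^2vb(1+2\varepsilon)-\theta(1-10\varepsilon)\frac{vb}{2w}\Big)\le e^{-cvb/w^2}\le1-\frac cb.$$
On $G^c$, Cauchy–Schwarz and (7) bound the expectation by
$$\exp\big(C\sigma^2b/w^2-c\sigma b/w\big)\le e^{-cb^\varepsilon}.$$

Hence $\mathbb EV_{\rm next}\le(1-c/b)\,\mathbb EV+2^d$. Initially $V\le e^{O(b\log b)}$, so after $b^3$ rounds $\mathbb EV\le e^{O(b)}$. At time $T-3n$, Markov's inequality gives
$$\mathbb P(\text{tame},\ w\le2w_-)\le e^{O(b)}(w_-/w_+)^d\le(\sigma/b)^b\,e^{O(\varepsilon)b\log b}.\tag{13}$$
Here and below, the constant in $O(\varepsilon)$ is absolute.

A tame history with a cut at $T$ has $U_T=0$, and hence $U_{T-3n}\le CD$. So it belongs to the event in (13).

**The last peers must be aligned.** Consider such a history. Some non-exceptional peer $t^*$ lies in $[T-J,T]$. It is closed by time $T$, so it has $p\ge(1-\varepsilon)b-J$ better mates $s_1<\dots<s_p$. By Lemma 1, they are pairwise linked and all arrived after $T_0$.

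At least $(1-5\varepsilon)b$ of the $s_i$ are non-exceptional and satisfy $i\le p-3\varepsilon b$. Such a peer $s$ has at least $3\varepsilon b$ worse mates, so $k_s\le(1-2\varepsilon)b$. Its position among the open peers never exceeds $k_s+1$. Every non-exceptional peer in $(s,t^*]$ therefore links to it. As $s$ is closed by time $T$,
$$T-s-2J\le b_s-k_s\le T-s.\tag{14}$$
In particular $s>T-3n$.

Given the past of $s$, event (14) has probability at most $CJ/\sigma$, by (4). So, given the history up to $T-3n$, the probability that (14) holds for $(1-5\varepsilon)b$ of the remaining peers is at most
$$2^{3n}(CJ/\sigma)^{\lceil(1-5\varepsilon)b\rceil}\le(Q/\sigma)^b\,e^{O(\varepsilon)b\log b}.$$
Multiply by (13) and let $\varepsilon\to0$. $\square$

## 6 Occurrence of cuts

This section proves Theorem 3. Take the given state as time $0$ and put $\bar\sigma=\lceil\sigma\rceil$. We first steer the system toward the configuration whose cliques are the *blocks* $(jn,(j+1)n]$. The potential we use is modeled on Doob's transform for a random walk bridge.

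### 6.1 A potential

Let $\mu(y)=\mathbb P(\xi=y)\mathbf 1\{|y|\le L\}$. Its mass is at least $1-b^{-12}$. It is even, and it is log-concave because the convolution of a normal density with the indicator of an interval is log-concave [7].

Let $m=\lceil C_0b^2/\sigma^2\rceil$, with $C_0$ a large constant. Define
$$p_m(y)=e^{-b^2(|y|-\bar\sigma)^+},\qquad p_j=\mu*p_{j+1}\quad(0\le j<m).$$
Convolution preserves log-concavity of sequences [8]. Thus $F_j(y)=\log(p_j(0)/p_j(y))$ is even and convex. Its increments $\omega_j(i)=F_j(i)-F_j(i-1)$, for $i\ge1$, are nonnegative and nondecreasing. With $\pi_j=p_j(0)/p_{j+1}(0)\le1$, we have
$$\mathbb E\big[e^{-F_{j+1}(z-\xi)};\ |\xi|\le L\big]=\pi_je^{-F_j(z)}.\tag{15}$$

We need two estimates:
$$p_0(0)\ge c\sigma/b,\qquad\omega_0(2b),\ \omega_1(2b)\le1/(2b).\tag{16}$$
The first follows from Chebyshev's inequality and the unimodality of $\mu^{*m}$. For the second, suppose that $F_j(4b)>1$ with $j\le1$. By convexity, the normalized $p_j$ would have variance at most an absolute constant times $b^2$. But its variance is at least $c(m-1)\sigma^2$, a contradiction for large $C_0$. So $F_j(4b)\le1$, and convexity gives the claim.

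We now give a weight to each pair $s<u$ with $s\le mn$ and $u>0$. If both lie in the block $(jn,(j+1)n]$, we write $s\sim u$ and put
$$W(s,u)=-\min\big\{\omega_j(s-jn),\ \omega_{j+1}((j+1)n+1-u)\big\}.$$
Otherwise we put
$$W(s,u)=\max_{0\le j\le m:\ s\le jn<u}\ \min\big\{\omega_j(jn+1-s),\ \omega_j(u-jn)\big\}.$$
For fixed $u$, the weight is nonincreasing in $s$. If $\lambda$ is the profile at time $t\le mn$, set
$$\Phi_t=\sum_{u>t}\Big[\sum_{t-\lambda_{u-t}<s\le t}W(s,u)-\sum_{s\le t,\ s\sim u}W(s,u)\Big].$$
Each bracket is nonnegative. Initially there are at most $2b$ open peers, each with at most $2b$ free slots. So (16) gives $\Phi_0\le2b$.

**Lemma 6.** *Let $t=jn+a$ with $0\le j<m$ and $1\le a\le n$. If $L<k_t<b-L$, then*
$$\mathbb E\big[e^{-\Phi_t};\ |\xi_t|\le L\mid\text{past}\big]\ge\pi_je^{-\Phi_{t-1}}.$$

**Proof.** Put $y=k_t-(a-1)$, $\alpha=\omega_j(a)$ and $\beta=\omega_{j+1}(n+1-a)$. For $l\in\{j,j+1\}$, clip the slopes of $F_l$ to $[-\beta,\alpha]$ by setting
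$$\tilde F_l(x)=\min_z\big\{F_l(z)+\alpha(x-z)^++\beta(z-x)^+\big\}.$$
Thus $\tilde F_l(x)=\sum_{i=1}^{x}\min\{\omega_l(i),\alpha\}$ for $x\ge0$, and $\tilde F_l(x)=\sum_{i=1}^{|x|}\min\{\omega_l(i),\beta\}$ for $x<0$.

In passing from $\Phi_{t-1}$ to $\Phi_t$, the bracket $u=t$ disappears. It equals $\sum_{i=1}^yW(jn+1-i,t)$ if $y\ge0$, and $-\sum_{i=1}^{|y|}W(jn+i,t)$ if $y<0$. In both cases it is at least $\tilde F_j(y)$.

If $|\xi_t|\le L$, then $0<f_t<b$ and (2) applies. For $t<u\le t+f_t$, the first sum in bracket $u$ gains $W(t,u)$. For larger $u$, its range of summation moves up by one, which cannot increase it. So the remaining brackets increase in total by at most
$$\sum_{u=t+1}^{t+f_t}W(t,u)-\sum_{u=t+1}^{(j+1)n}W(t,u)=\tilde F_{j+1}(y-\xi_t).$$
The equality holds because $t+f_t=(j+1)n-(y-\xi_t)<(j+2)n$. Therefore
$$\Phi_t\le\Phi_{t-1}-\tilde F_j(y)+\tilde F_{j+1}(y-\xi_t).$$

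Let $z$ attain the minimum that defines $\tilde F_j(y)$. Using $z-\xi_t$ in the definition of $\tilde F_{j+1}(y-\xi_t)$ gives
$$\Phi_t\le\Phi_{t-1}-F_j(z)+F_{j+1}(z-\xi_t).$$
Now apply (15). $\square$

### 6.2 Proof of Theorem 3

**Approaching a clique.** Let $\tau$ be the first time at which the number of open peers is at most $L$ or at least $b-L$, capped at $mn$. Since $\pi_j\le1$, Lemma 6 gives
$$\mathbb E\big[e^{-\Phi_\tau};\ |\xi_1|,\dots,|\xi_\tau|\le L\big]\ge e^{-2b}\prod_{j<m}\pi_j^n=e^{-2b}p_0(0)^n.$$
Outcomes with $\Phi_\tau\ge b^2$ contribute at most $e^{-b^2}$. By (16), with probability at least $(\sigma/b)^be^{-Cb}$ we have both $B_\tau\le b+L$ and $\Phi_\tau<b^2$.

On this event, the profile at time $\tau$ satisfies $\lambda_{2L+2}\le L$. There are three cases.

- If at most $L$ peers are open, this is clear.
- If at least $b-L$ peers are open, Lemma 1 gives $\lambda_{2L+2}=0$.
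- If $\tau=mn$, then $\lambda_{\bar\sigma+1}\le\bar\sigma$, since otherwise $\Phi_\tau\ge\omega_m(\bar\sigma+1)=b^2$.

Let $\mathcal C(\kappa)$ be the set of states with at most $\kappa$ open peers, each having at most $b$ free slots. Require the next $2L+1$ quotas to equal $\max(b,k_t)$. Each of these peers links to all open peers, so we reach $\mathcal C(3L+1)$. By (4), prescribing $O(L)$ quotas within $O(L)$ of $b$ has probability at least $e^{-O(L\log b)}=e^{-o(b)}$.

**Narrowing the closing times.** Start in $\mathcal C(\kappa)$ with profile $\lambda$, where $2\bar\sigma<\kappa\le3L+1$. Put $\kappa'=\kappa-\bar\sigma$. For the newcomers $a\le n-\kappa'$, require
$$\min(\lambda_a,2\bar\sigma)-\bar\sigma<\xi_a\le\min(\lambda_a,2\bar\sigma).$$
Each requirement has probability at least $c$. By (3) and induction, these peers satisfy $a+f_a\in(n-\kappa',n]$.

Give the last $\kappa'$ peers of the round the quotas $\max(b,k_a)$. At time $n$ only these peers can be open, so the state is in $\mathcal C(\kappa')$. This round has probability at least $e^{-Cb}$. After $O(\sqrt{\log b})$ such rounds, the state is in $\mathcal C(2\bar\sigma)$.

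**Closing the cluster.** Put $\bar Q=\lceil Q\rceil\le\bar\sigma$. In one more round, require $\xi_a\in(\lambda_a-\bar Q,\lambda_a]$ for $a\le n-\bar Q$. By (4), this has probability at least $(Q/\sigma)^be^{-Cb}$. By (3), these peers satisfy $a+f_a\in(n-\bar Q,n]$.

Give each of the last $\bar Q$ peers the quota $k_a$, stopping if a cut has already occurred. This produces a cut by time $n$. If $\bar Q=1$, the only prescribed quota is $k_n=b$. If $\bar Q>1$, there are at most $2\sigma^2/b$ prescriptions, each of probability at least $(c/\sigma)e^{-Cb^2/\sigma^2}$. In both cases their joint probability is at least $e^{-Cb}$.

The three stages use $O(b^3)$ arrivals. By the strong Markov property, they all succeed with probability at least
$$(\sigma/b)^b\,(Q/\sigma)^b\,e^{-O(b\sqrt{\log b})}.\qquad\square$$

## 7 An exact formula for geometric quotas

### Proof of Theorem 4

Reveal only the links and which peers are open. By memorylessness, each endpoint of a new link closes independently with probability $1-q$. So $(k_t)$ is an irreducible Markov chain, and $M$ is its mean return time to $0$.

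For $z>1$, put $y=q+(1-q)/z$ and $\alpha=(1-q)y/(1-qy)$. Conditioning on the newcomer's quota gives
$$\mathbb E[z^{k_{t+1}}\mid k_t=k]=z^k\Big(\sum_{j=1}^k(1-q)q^{j-1}y^j+(qy)^kz\Big)=\alpha z^k+(z-\alpha)(qyz)^k.$$
We have $(z-\alpha)/(1-\alpha)=1-q+(1+q)z$. So an entire probability generating function $P$ is stationary if
$$P(z)=\big(1-q+(1+q)z\big)\,P(q^2z+q-q^2).$$
The function
$$P(z)=\prod_{i\ge0}\frac{1-q^{2i+1}+(1+q)q^{2i}z}{1+q^{2i}}$$
is such a generating function, because the substitution sends the $i$-th numerator to the next one. Kac's formula gives $M=1/P(0)$.

As $q\to1$, comparison with integrals yields
$$\log M\sim\frac b2\int_0^\infty\log\frac{1+e^{-x}}{1-e^{-x}}\,dx=\frac{\pi^2b}8.\qquad\square$$

## 8 Application to the number of slots

The stable configuration of $N$ peers is the restriction of the infinite one to $\{1,\dots,N\}$. Theorems 2 and 3 therefore tell us how many slots prevent fragmentation.

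**Corollary.** *Consider $N\to\infty$ peers with a complete acceptance graph and rounded normal quotas. Let $b\sim\beta\log N/\log\log N$ with $\beta>0$, and let $\sigma=b^{\gamma+o(1)}\ge\sigma_0$ with $0\le\gamma<1$. Put*
$$\beta_c=\max\Big\{1,\frac1{2-2\gamma}\Big\}.$$
*If $\beta>\beta_c$, then with probability tending to $1$ a single cluster contains all peers of rank beyond $b^5$. If $\beta<\beta_c$, the largest cluster has size $o(N)$ in probability.*

**Proof.** We have $(Q/b)^b=N^{-\beta/\beta_c+o(1)}$. The first claim follows from Theorem 2 and a union bound.

For the second, fix $\delta>0$ and split an interval of $\delta N$ ranks into periods of length $b^4$. By Lemma 3 and Markov's inequality, with probability tending to $1$ at least half of the periods start with $B_t\le b+L$. By Theorem 3, the probability that this happens and no cut occurs is at most
$$\big(1-N^{-\beta/\beta_c+o(1)}\big)^{\delta N/(3b^4)}\longrightarrow0.$$
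Apply this to $\lfloor1/\delta\rfloor$ consecutive intervals. With probability tending to $1$, no cluster exceeds $3\delta N$. $\square$

## 9 Conclusion

For normal quotas and large $b$, any fixed amount of heterogeneity already gives factorial clusters on the logarithmic scale. Raising $\sigma$ up to $\sqrt b$ brings no first-order gain, and raising it to a higher power of $b$ below $1$ makes the clusters smaller.

These results are asymptotic and assume a complete acceptance graph. The error term in Theorem 1 hides factors that are exponential in $b$, so the theorem gives no numerical prediction for the few slots of a default BitTorrent client. Determining these factors and their dependence on $\sigma$ remains open.

## References

[1] A.-T. Gai, F. Mathieu, J. Reynier, F. de Montgolfier. Stratification in P2P networks: application to BitTorrent. arXiv:cs/0612130, 2006.

[2] F. Mathieu, G. Postelnicu, J. Reynier. The stable configuration in acyclic preference-based systems. arXiv:0809.0833, 2008.

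[3] O. Angel, A. E. Holroyd, T. Hutchcroft, A. Levy. Mallows permutations as stable matchings. arXiv:1802.07142, 2018.

[4] M. Deijfen, A. E. Holroyd, Y. Peres. Stable Poisson graphs in one dimension. arXiv:1101.3716, 2011.

[5] R. Suter. Young's lattice and dihedral symmetries. *European J. Combin.* 23, 2002. The form used here is in Theorems 1.1 and 3.6 of arXiv:1212.4463.

[6] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

[7] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[8] J. Keilson, H. Gerber. Some results for discrete unimodality. *J. Amer. Statist. Assoc.* 66, 1971.
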